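# Learning the Output Distribution of Small-Weight Networks at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning the distribution generated by a layered Bayesian network from samples of its outputs, with all other nodes hidden. For sigmoid networks of width $N$ with weights bounded by $\tau/N$, where $\tau$ is any constant, we give an algorithm that reaches total variation error $\epsilon$ in time $N^{O(\ln(N/\epsilon))}$. The depth is arbitrary and does not enter the bound, and the weights need not be sparse, random or generic. For weights bounded by $N^{-a}$ with $1/2<a<1$, and constant $\epsilon$, the time is $\exp(O(N^{2-2a}\ln^2N))$. We prove that, with depth and biases unrestricted, every algorithm needs $\exp(\Omega(N^{2-2a}))$ samples to reach error $1/4$. The learned model is not itself a network, but it supports exact inference in time polynomial in its size.

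## 1 Introduction

A generative model must be fitted to data before it can answer queries. For multilayer belief networks, both tasks appear to require a sum over exponentially many hidden states.

Kearns and Saul (1998) showed that averaging makes queries tractable. When the weights are known and bounded by $\tau/N$, the weighted sum entering each node concentrates, and marginals can be bounded by induction over the layers. They also point to weights of size $N^{-a}$, with $a>1/2$, as the wider range of their methods. Their error bound, however, can grow exponentially with the depth. This reflects a real effect, since a deep network can amplify its own noise until the sums no longer concentrate.

Here we show that averaging also permits *learning*, and that this holds at every depth. Given only output samples from a sigmoid network with weights at most $\tau/N$, our algorithm learns the joint distribution of all $N$ outputs in quasi-polynomial time. For weights at most $N^{-a}$, with $1/2<a<1$, and small constant error, we show that the time and the sample complexity at unrestricted depth are both $\exp(N^{2-2a+o(1)})$. Thus $a>1/2$ is exactly the range in which these networks can be learned in time $\exp(N^b)$ for some $b<1$.

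Earlier guarantees for learning belief networks with hidden nodes rest on structural assumptions. These include bounded fan-in (Kearns & Mansour, 1998), sparse random connections (Arora et al, 2014), and a single hidden layer with random weights (Arora et al, 2017). Lee and Gu (2025) prove identifiability and consistency for deep models, with no polynomial bound on the running time. Those works seek the network itself. We seek only its output distribution, in the spirit of Kearns et al (1994), and we restrict only the size of the weights.

We first show that the output is close to a mixture of $k$ product distributions, with $k$ independent of the depth. Even for weights $\tau/N$, our $k$ is polynomial in $N$. The algorithms we know of for general mixtures have running times $N^{O(k^3)}$ (Feldman et al, 2008) and $N^{O(k^2)}$ (Chen & Moitra, 2019), which here are worse than exhaustive enumeration. We therefore give an algorithm whose exponent is $O(\ln(kN/\epsilon))$.

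The algorithm alternates between fitting local expansions and denoising samples to find new centers for them. We take this plan from work on Gaussian mixtures by Gatmiry et al (2024); see also Chen et al (2024). The main difficulty is to carry it out with no Gaussian noise, no lower bound on the mixing weights, and possibly deterministic coordinates.

## 2 Definitions and Preliminaries

**Definition 1** *A **layered $f$-network** of width $N$ and depth $L$ has binary nodes $X_i^\ell$, for $1\le i\le N$ and $1\le\ell\le L$. The nodes of layer 1 are independent. Given the first $\ell$ layers, the nodes of layer $\ell+1$ are independent, and $X_i^{\ell+1}=1$ with probability $f(b_i^\ell+\sum_jW_{ij}^\ell X_j^\ell)$. The **output distribution** is the law of $X^L$.*

The model of Kearns and Saul is the case $b_i^\ell=0$.

**Definition 2** *The network has **strength** at most $F$, where $F\ge1$, if for some $\alpha$:*

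- *the log-odds $\ln(f/(1-f))$ is $\alpha$-Lipschitz on a closed interval containing all possible arguments of $f$;*
- *$\alpha^2\sum_{ij}(W_{ij}^\ell)^2\le F^2$ for every $\ell$.*

For the sigmoid we may always take $\alpha=1$. The cumulative gaussian has constant $\alpha$ if its arguments are bounded, and the noisy-OR does if its arguments are bounded below by a positive constant. Weights bounded by $\tau N^{-a}$ give $F=\max(1,\alpha\tau N^{1-a})$. Making $f$ constant on either side of the interval does not change the network, so we assume that the Lipschitz bound holds everywhere.

For distributions $P$ and $Q$, we write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use the standard inequalities
$$\mathrm{TV}\le H,\qquad H^2\le2\,\mathrm{TV},\qquad H^2\le\mathrm{KL}.$$
The mean vector of $Q$ is $m(Q)$, and $P_p$ is the product distribution with mean vector $p$. For two mean vectors, let
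$$\rho(p,q)^2=\sum_i\rho_i^2,\qquad \rho_i^2=(\sqrt{p_i}-\sqrt{q_i})^2+(\sqrt{1-p_i}-\sqrt{1-q_i})^2\le2 .$$
Then $\rho$ is a metric, $\rho^2$ is convex in each argument, and
$$\sum_y\sqrt{P_p(y)P_q(y)}=\prod_i(1-\rho_i^2/2)\le e^{-\rho(p,q)^2/2}.\tag{1}$$
We write $\rho_A$ when only the coordinates in $A$ are counted. Vector norms are Euclidean, and $N\ge2$. Running times count operations on real numbers, and they also bound the number of samples.

## 3 Large Deviation and Covering Bounds

Kearns and Saul confine each layer to the neighborhood of one point, and this neighborhood may grow from layer to layer. We instead use a growing list of points with shrinking neighborhoods. The device is familiar from the theory of finite-dimensional attractors (Eden et al, 1994).

**Lemma 1** *If $\sum_{ij}V_{ij}^2\le F^2$, there is a set of at most $e^{48F^2}$ vectors such that every $x$ with $\|x\|\le1$ satisfies $\|V(x-v)\|\le1/2$ for some $v$ in the set.*

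*Proof.* Discarding the singular values of $V$ that are at most $1/4$ changes $Vx$ by at most $1/4$. The remaining singular values $\sigma_i$ are the semi-axes of an ellipsoid $E$ that contains the ball of radius $1/4$. Take a maximal $1/4$-separated subset of $E$. The balls of radius $1/8$ around its points are disjoint and lie in $\frac32E$. The subset therefore has at most $\prod_i12\sigma_i\le\exp(48\sum_i\sigma_i^2)$ points, and we take their preimages. ∎

Consider a network of strength at most $F$, with $L\ge2$. Let $p^\ell$ and $\lambda^\ell$ be the vectors of means and log-odds of layer $\ell$, conditioned on the preceding layer. Put $V^\ell=\alpha W^\ell$. Then $\lambda^{\ell+1}=\Lambda^\ell(X^\ell)$, where the map $\Lambda^\ell$ is defined on all of $\mathbb R^N$ and satisfies
$$\|\Lambda^\ell(x)-\Lambda^\ell(x')\|\le\|V^\ell(x-x')\|.$$

We first bound the noise $\xi=V^\ell(X^\ell-p^\ell)$ injected by one layer. Let $s_i$ be the norm of row $i$ of $V^\ell$, ignoring zero rows. Hoeffding's inequality gives $\mathbf{Pr}[|\xi_i|>us_i]\le2e^{-2u^2}$, and hence $\mathbf E\,e^{\xi_i^2/s_i^2}\le3$. Since $\sum_is_i^2\le F^2$, convexity gives $\mathbf E\,e^{\|\xi\|^2/F^2}\le3$.

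Fix $0<\delta<1/2$ and set
$$t=\lceil\log_2N\rceil,\qquad \ell_0=\max(1,L-t),\qquad R^2=F^2\ln(3t/\delta).$$
By the union bound, with probability at least $1-\delta$,
$$\|V^\ell(X^\ell-p^\ell)\|\le R\quad\text{for all }\ell_0\le\ell<L.\tag{2}$$
Nothing is required of the earlier layers, which is why the depth will not appear.

Assume (2), and suppose that $p^\ell$ is within $r$ of a point $c$ in a fixed list. By Lemma 1, scaled by $r$, the vector $\lambda^{\ell+1}$ is within $r/2+R$ of one of at most $e^{48F^2}$ fixed points $\Lambda^\ell(c+v)$. The map from log-odds to means is a contraction, so the same radius serves for $p^{\ell+1}$.

We start at layer $\ell_0$ with a single point. If $\ell_0=1$ this point is $p^1$ and $r=0$. Otherwise it is any point of $[0,1]^N$ and $r=\sqrt N$. We conclude that $\lambda^L$ is within $r_*=1+2R$ of a fixed list of at most $e^{48F^2t}$ points.

Let $P^\lambda$ be the product distribution with log-odds $\lambda$. If $\|\lambda-\lambda'\|\le r_*$ and $Y\sim P^\lambda$, then
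$$\ln\frac{P^\lambda(Y)}{P^{\lambda'}(Y)}=\mathrm{KL}(P^\lambda\|P^{\lambda'})+\sum_i(\lambda_i-\lambda_i')(Y_i-\mathbf EY_i).$$
The first term is at most $r_*^2/8$. The second is at most $r_*\sqrt{\ln(2/\delta)}$ except with probability $\delta$. Let $Q_0$ be the average of $P^{\lambda'}$ over the list. Then, except with probability $2\delta$,
$$P^{\lambda^L}(X^L)\le Z\,Q_0(X^L),\qquad\text{where }\ln Z=O(F^2\ln(N/\delta)).\tag{3}$$

We finish with the sampling argument of Wyner (1975). Let $P=\mathbf E\,P^{\lambda^L}$ be the output distribution, and let $P^*$ be the average of $k$ independent copies of $P^{\lambda^L}$. Split each copy into its part on the set where it exceeds $ZQ_0$, and the rest. By (3), the first part has expected mass at most $2\delta$. The second has variance at most $ZQ_0(y)P(y)$ at each $y$. Therefore
$$\mathbf E\sum_y|P^*(y)-P(y)|\le4\delta+\sum_y\sqrt{ZQ_0(y)P(y)/k}\le4\delta+\sqrt{Z/k}.$$
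Taking $k=\lceil Z/\delta^2\rceil$ and $\delta=\eta/3$ proves the following theorem, the case $L=1$ being trivial.

**Theorem 1** *For $0<\eta<1/2$, the output distribution of any network of width $N$ and strength at most $F$ is within total variation distance $\eta$ of a mixture of $k$ product distributions, where $\ln k=O(F^2\ln(N/\eta))$. The implied constant is absolute.*

Eldan and Gross (2018) give related decompositions, in a transportation distance, for undirected mean-field models.

## 4 Local Expansions

We will not locate the components of this mixture exactly. It suffices to find a nearby center for each one and to expand around that center.

Given a center $c$, define for each coordinate an orthonormal basis of the functions on $\{0,1\}$:
$$e_i^0=(\sqrt{1-c_i},\sqrt{c_i}),\qquad e_i^1=(-\sqrt{c_i},\sqrt{1-c_i}).$$
The functions $\psi_{c,T}(y)=\prod_{i\in T}e_i^1(y_i)\prod_{i\notin T}e_i^0(y_i)$ form an orthonormal basis for the counting measure.

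**Definition 3** *A distribution has **degree $K$ at $c$** if it is a mixture of distributions $v(y)^2$, where each $v$ is a unit vector in the span of $\{\psi_{c,T}:|T|\le K\}$. For a list $\mathcal C$ of centers, $\mathcal Q_K(\mathcal C)$ is the set of mixtures of distributions of degree $K$ at centers in $\mathcal C$.*

Equivalently, the members of $\mathcal Q_K(\mathcal C)$ are the functions
$$Q(y)=\sum_{c\in\mathcal C}\ \sum_{|T|,|T'|\le K}\Sigma^c_{TT'}\,\psi_{c,T}(y)\,\psi_{c,T'}(y),\tag{4}$$
where the matrices $\Sigma^c$ are positive semidefinite and their traces sum to 1. Rudi and Ciliberto (2021) study densities of this general kind.

There are at most $|\mathcal C|(N+1)^{2K}$ terms in (4), and each factors over the coordinates. Hence any marginal probability can be computed exactly, and samples can be drawn, in time polynomial in this number and $N$. Also, conditioning a distribution of degree $K$ at $c$ on some coordinates leaves a distribution of degree $K$ at the restriction of $c$ to the others.

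**Lemma 2** *$P_p$ is within total variation distance $(2^{-K}e^{\rho(p,c)^2})^{1/2}$ of a distribution of degree $K$ at $c$.*

*Proof.* We may assume that the bound is less than 1. Write $u=\sqrt{P_p}=\bigotimes_i(a_ie_i^0+b_ie_i^1)$. Here $a_i=1-\rho_i^2/2$, so $b_i^2\le\rho_i^2$. The squared coefficients of $u$ define a random set $T$ with
$$\mathbf E\,2^{|T|}=\prod_i(1+b_i^2)\le e^{\rho(p,c)^2}.$$
Let $v$ be the normalized truncation of $u$ to $|T|\le K$. Then $1-\langle u,v\rangle^2\le2^{-K}e^{\rho(p,c)^2}$, while
$$\mathrm{TV}(u^2,v^2)\le\tfrac12\|u-v\|\,\|u+v\|=(1-\langle u,v\rangle^2)^{1/2}.\qquad∎$$

Next we show that reweighting these distributions cannot move their means far. This is a form of the *resilience* of Steinhardt et al (2018).

**Lemma 3** *Let $U$ and $U'$ be distributions with $U'\le U/s$ pointwise.*

*(a) If $U$ is a mixture of products $P_q$, all with $\rho(q,p)^2\le D$, then $\rho(m(U'),p)^2\le2D+2\ln(1/s)$.*

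*(b) If $U$ has degree $K$ at $c$, then $\rho(m(U'),c)^2\le160\,(2K+\ln(1/s))$.*

*Proof.* (a) Reweight the joint law of $(q,y)$ by $U'(y)/U(y)$, and let $U'_q$ be the new conditional law of $y$ given $q$. By the chain rule, the average of $\mathrm{KL}(U_q'\|P_q)$ under the new law is at most $\ln(1/s)$. Relative entropy with respect to a product is at least the sum of the relative entropies of the marginals. Hence $\rho(m(U_q'),q)^2\le\mathrm{KL}(U_q'\|P_q)$. The triangle inequality and the convexity of $\rho^2$ give the claim.

(b) Let $\nu_i=c_i(1-c_i)$ and $|t_i|\le1$. In the basis $e_i^0,e_i^1$, multiplication by $e^{t_i(y_i-c_i)}$ is a positive definite matrix. Its diagonal entries are at most $1+t_i^2\nu_i$ and $3$, and its off-diagonal entries are at most $3|t_i|\sqrt{\nu_i}$ in absolute value. As a quadratic form it is therefore at most $e^{10t_i^2\nu_i}\,\mathrm{diag}(1,4)$. Taking tensor products,
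$$\mathbf E_U\exp\Big(\sum_it_i(y_i-c_i)\Big)\le4^K\exp\Big(10\sum_it_i^2\nu_i\Big).$$
Put $\Delta=m(U')-c$. Since $U'\le U/s$, Jensen's inequality gives
$$\sum_i(t_i\Delta_i-10t_i^2\nu_i)\le2K+\ln(1/s).$$
Choose $t_i=\Delta_i/(20(\nu_i+|\Delta_i|))$, with $t_i=0$ if $\Delta_i=0$. The $i$th term is then at least $\Delta_i^2/(40(\nu_i+|\Delta_i|))$. On the other hand, with $m=m(U')$,
$$\rho_i^2\le\frac{\Delta_i^2}{m_i+c_i}+\frac{\Delta_i^2}{2-m_i-c_i}\le\frac{4\Delta_i^2}{\nu_i+|\Delta_i|},$$
because both denominators are at least $\max(\nu_i,|\Delta_i|)$. ∎

Finally, $\mathcal Q_K(\mathcal C)$ is convex. Maximum likelihood over it is therefore tractable, and also robust to misspecification (compare Baraud & Birgé, 2018).

**Lemma 4** *Suppose that $\mathcal C$ contains $(\frac12,\dots,\frac12)$ and that $\mathrm{TV}(P,G)\le u$ for some $G\in\mathcal Q_K(\mathcal C)$. From samples of $P$, in time polynomial in $N$, $|\mathcal C|(N+1)^{2K}$ and $1/\eta$, one can find a strictly positive $Q\in\mathcal Q_K(\mathcal C)$ such that $H^2(P,Q)\le20(u+\eta)$ with probability at least $1-\eta$.*

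*Proof.* The class contains the uniform distribution. Maximize the average log-likelihood of the sample, to within $\eta/2$, over mixtures that give weight $\eta/4$ to the uniform distribution and the rest to a member of the class. This is a concave problem in the matrices $\Sigma^c$. All likelihoods are at least $\eta2^{-N}/4$, so the ellipsoid method solves it in the stated time. The result $Q$ is within $\eta$ of the maximum over the whole class.

Mix $G$ with weight $\eta$ of the uniform distribution, so that $G>0$ and $\mathrm{TV}(P,G)\le u+\eta$. Let $\phi=(G-Q)/(G+Q)$, which lies in $[-1,1]$. We have $\phi\le\ln\frac{G+Q}{2Q}$, and $(G+Q)/2$ belongs to the class. Hence the sample average of $\phi$ is at most $\eta$.

As $Q$ varies, the sets
$$\{(y,t):\phi(y)>t\}=\{(y,t):(1-t)G(y)-(1+t)Q(y)>0\}$$
are positivity sets of a linear space of dimension at most $|\mathcal C|(N+1)^{2K}+1$. This number bounds their VC dimension. By uniform convergence (Pollard, 1984), a sample of the stated size gives $\mathbf E_P\phi\le2\eta$ with probability at least $1-\eta$. Then $\mathbf E_G\phi\le2u+4\eta$. But
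$$\mathbf E_G\phi=\frac12\sum_y\frac{(G-Q)^2}{G+Q}\ge\frac12H^2(G,Q).$$
Combining this with $H^2(P,G)\le2(u+\eta)$ proves the lemma. ∎

## 5 Learning via Induction

It remains to find the centers. We use induction on sets of outputs. Centers for two disjoint sets can be concatenated, which doubles the squared distance to the components and squares the length of the list. We fit a model using these cruder centers, and then use the model to restore both the distance and the length.

The restoring step needs care. If it multiplied the error by $N$, the $\log_2N$ levels of the induction would multiply it by $N^{\log_2N}$. Lemma 3 lets us lose only a constant factor per level.

Throughout this section, $P^*=\sum_{j=1}^kw_jP_{p_j}$, and samples come from a distribution $P$ with $\mathrm{TV}(P,P^*)\le\eta\le1/64$. Set
$$D=5\ln(k/\eta),\qquad K=\lceil60D\rceil,\qquad M=\lceil(8k/\eta)\ln(k/\eta)\rceil.\tag{5}$$
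Then $M\le(k/\eta)^2$, and so $8(M^2+1)\le e^D$. For a set $S$ of outputs, a subscript $S$ on a distribution denotes its marginal.

**Definition 4** *A list of centers on $S$ **covers** component $j$ if it contains some $c$ with $\rho_S(p_j,c)^2\le18D$. Its **loss** is the total weight of the components that it does not cover.*

Given a positive $Q\in\mathcal Q_K(\mathcal C)$ on $S$, a **trial** produces one new center as follows.

1. Draw a fresh sample $y$ from $P_S$, and split $S$ into $A$ and $B$ by independent fair coins.
2. Using (4), write the conditional law on $B$ as $Q(\cdot\mid y_A)=\sum_c\pi_cQ_c$, where $Q_c$ has degree $K$ at the restriction of $c$ to $B$.
3. Choose $c$ with probability $\pi_c$, and take $m(Q_c)$ as the $B$-coordinates of the new center.
4. Obtain the $A$-coordinates in the same way from $y_B$, with an independent choice of $c$.

**Lemma 5** *Suppose that $|\mathcal C|\le M^2+1$ and $H^2(P_S^*,Q)\le h$. With probability at least $1-\eta$, the list produced by $M$ independent trials has loss $O(h+\eta)$, where the implied constant is absolute.*

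*Proof.* Let $\gamma\le1/16$ be a small absolute constant, to be fixed below. First suppose that $y$ is drawn from $P_S^*$, and let $J$ be the component that generated it.

*The true conditional law is local.* Draw $J'$ from the posterior over components given $y_A$. For nonnegative numbers $a_j$, we have $a_ja_l/\sum_ia_i\le\sqrt{a_ja_l}$. Apply this with $a_j=w_jP_{p_j}(y_A)$ and sum over $y_A$. By (1),
$$\mathbf{Pr}[J=j,\ J'=l\mid A]\le\sqrt{w_jw_l}\;e^{-\rho_A(p_j,p_l)^2/2}.$$
The convex function $\frac12(e^{-x/2}+e^{x/5})$ is at most 1 at $x=0$ and $x=2$, and hence on $[0,2]$. Averaging over the split, one coordinate at a time, gives
$$\mathbf{Pr}[\rho_B(p_J,p_{J'})^2>D]\le e^{-D/5}\sum_{j,l}\sqrt{w_jw_l}\;\mathbf E\,e^{-\rho_A(p_j,p_l)^2/2+\rho_B(p_j,p_l)^2/5}\le ke^{-D/5}=\eta.$$
By Markov's inequality, the following holds except with probability $\eta/\gamma$. The law $P_S^*(\cdot\mid y_A)$ is within total variation distance $\gamma$ of a mixture $P'$ of products $P_q$ on $B$, all with $\rho_B(q,p_J)^2\le D$.

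*The fitted conditional law is close to the true one.* Let $\tilde Q$ have the marginal $P_A^*$ on $A$ and the conditional laws $Q(\cdot\mid y_A)$ on $B$. Then $H(\tilde Q,Q)=H(P_A^*,Q_A)\le\sqrt h$. Hence
$$\mathbf E\,H^2\big(P_S^*(\cdot\mid y_A),\,Q(\cdot\mid y_A)\big)=H^2(P_S^*,\tilde Q)\le4h.$$
Except with probability $4h/\gamma^2$, the two conditional laws are within total variation distance $\gamma$. When neither exception occurs, $Q'=Q(\cdot\mid y_A)$ satisfies $\mathrm{TV}(P',Q')\le2\gamma$.

*A random piece of $Q'$ has a good mean.* Assume that $\mathrm{TV}(P',Q')\le2\gamma$. Put $\kappa=\min(1,P'/Q')$ and $\gamma_c=\mathbf E_{Q_c}[1-\kappa]$. Then $\sum_c\pi_c\gamma_c=\mathrm{TV}(P',Q')\le2\gamma$. With probability at least $1/2$, the chosen $c$ therefore satisfies both
$$\gamma_c\le8\gamma\le\tfrac12\qquad\text{and}\qquad\pi_c\ge\frac1{4|\mathcal C|}.$$
For such a $c$, write $Q_c=(1-\gamma_c)U_0+\gamma_cU_1$, where $U_0$ is proportional to $\kappa Q_c$ and $U_1$ to $(1-\kappa)Q_c$. (If $\gamma_c=0$, the second term is absent.)

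Since $\pi_c\kappa Q_c\le P'$, we have $U_0\le8|\mathcal C|P'\le e^DP'$. Lemma 3(a) gives
$$\rho_B(m(U_0),p_J)^2\le4D.$$
We also have $U_0\le2Q_c$ and $U_1\le Q_c/\gamma_c$. Convexity and Lemma 3(b) give
$$\rho_B(m(Q_c),m(U_0))^2\le\gamma_c\,\rho_B(m(U_1),m(U_0))^2\le320\,\gamma_c\big(4K+\ln(2/\gamma_c)\big).$$
Because $K\le61D$ and $D\ge1$, we can fix the absolute constant $\gamma$ so that the right side is at most $D$. It follows that $\rho_B(m(Q_c),p_J)^2\le9D$.

*Counting the covered components.* The same reasoning applies with $A$ and $B$ exchanged. Couple the actual sample from $P_S$ with the sample from $P_S^*$, so that they differ with probability at most $\eta$. Call the trial *regular* if they agree and none of the exceptions above occurs. A trial is irregular with probability at most
$$b=\eta+2\eta/\gamma+8h/\gamma^2.$$
Given $J$, the sample and the split, a regular trial covers $J$ with probability at least $1/4$.

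The components with $\mathbf{Pr}[J=j,\text{ regular}]<w_j/2$ have total weight at most $2b$. Those with $w_j<\eta/k$ have total weight at most $\eta$. Each remaining component is covered by a single trial with probability at least $\eta/(8k)$. Thus $M$ trials cover all the remaining components, except with probability $ke^{-M\eta/(8k)}\le\eta$. ∎

We can now state the algorithm. Arrange the outputs at the leaves of a binary tree of height $\lceil\log_2N\rceil$. At a leaf use the list $\{\frac12\}$, which has loss zero. At an internal vertex, with set of outputs $S$, do the following.

1. Let $\mathcal C$ consist of $(\frac12,\dots,\frac12)$ and all concatenations of one center from each child's list.
2. Fit $Q\in\mathcal Q_K(\mathcal C)$ to fresh samples from $P_S$, as in Lemma 4.
3. At the root, output $Q$. Elsewhere, run $M$ trials to produce the list for $S$.

Suppose that the children's lists have losses $u_1$ and $u_2$. Apart from weight $u_1+u_2$, every component is within squared distance $36D$ of a center in $\mathcal C$. Since $2^{-K}e^{36D}\le\eta^2$, Lemma 2 shows that $P_S$ is within $u_1+u_2+2\eta$ of $\mathcal Q_K(\mathcal C)$ in total variation.

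Now apply Lemmas 4 and 5. Except with probability $2\eta$, the quantities $H^2(P_S,Q)$ and $H^2(P^*_S,Q)$, and the loss of the new list, are all at most $C_0(u_1+u_2+\eta)$. Here $C_0\ge1$ is an absolute constant. By induction they are at most $(3C_0)^j\eta$ at height $j$.

Hence there is an absolute constant $C\ge6$ such that $H^2(P,Q)\le N^C\eta$ at the root, except with probability $2N\eta$. The total work is polynomial in $M$, $1/\eta$ and $(N+1)^K$. Setting $\eta=\epsilon^2N^{-C}$ proves the following.

**Theorem 2** *There are an absolute constant $C$ and an algorithm with the following property. Let $0<\epsilon<1/2$, and let $P$ be a distribution on $\{0,1\}^N$ within total variation distance $\epsilon^2N^{-C}$ of a mixture of $k$ product distributions. Given $k$, $\epsilon$ and samples from $P$, the algorithm runs in time $N^{O(\ln(kN/\epsilon))}$. With probability at least $1-\epsilon$, it outputs a distribution $Q$ of the form (4) with $\mathrm{TV}(P,Q)\le\epsilon$.*

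This is consistent with the $N^{\Omega(\sqrt k)}$ statistical query lower bound of Chen and Moitra (2019), which concerns errors exponentially small in $\sqrt k$.

The misspecification tolerated by Theorem 2 does not depend on $k$. We may therefore apply Theorem 1 with $\eta=\epsilon^2N^{-C}$, which gives our main result.

**Theorem 3** *Let $P$ be the output distribution of a layered network of width $N$, strength at most $F$, and any depth. Given $F$, $0<\epsilon<1/2$ and samples from $P$, the algorithm runs in time*
$$\exp\big(O(F^2\ln N\,\ln(N/\epsilon))\big).$$
*With probability at least $1-\epsilon$, it outputs $Q$ with $\mathrm{TV}(P,Q)\le\epsilon$. Within the same time bound, one can sample from $Q$ and compute the exact $Q$-probability of any partial assignment to the outputs.*

For sigmoid networks with weights at most $\tau/N$, the time is $N^{O((1+\tau^2)\ln(N/\epsilon))}$. For weights at most $N^{-a}$ with $a<1$, and constant $\epsilon$, it is $\exp(O(N^{2-2a}\ln^2N))$.

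## 6 Optimality of the Rate

We now show that the exponent $2-2a$ cannot be improved, even with unlimited computation.

**Theorem 4** *Fix $1/2<a<1$. Suppose that an algorithm uses at most $s$ samples and, with probability at least $1/2$, learns to total variation error $1/4$ the output distribution of every sigmoid network of width $N$ with weights bounded by $N^{-a}$, arbitrary biases and arbitrary depth. Then $s\ge\exp(\Omega(N^{2-2a}))$.*

The proof builds a network that stores $\Omega(N^{2-2a})$ bits for a very long time and occasionally overwrites them. It draws on computation in superposition (Hänni et al, 2024), on memories built from expander codes (Sipser & Spielman, 1996; Chaudhuri & Fiete, 2019), and on the use of depth to assign probability to one pattern at a time (Sutskever & Hinton, 2008).

In this section nodes take the values $\pm1$, and a node with *field* $h$ has mean $\tanh h$. Returning to $\{0,1\}$ values changes the biases and multiplies the weights by 4. Let $d=\Theta(N^{2-2a})$, and let $n$ be the largest multiple of $d$ not exceeding $N/2$. Note that $d\ln n=o(n)$. A *register* is a set of $n$ nodes in one layer, divided into $d$ equal blocks. Its *value* $z\in[-1,1]^d$ is the vector of block averages.

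**Lemma 6** *Fix $\beta>0$ and $r$. Let $b\in\mathbb R^d$, and let $\Gamma$ be a $d\times d$ matrix whose rows and columns have $\ell_1$ norm at most $r$. Two layers with weights $O(\sqrt d/n)$ can map a register of any value $z$ to a register of value $z'$ as follows. With probability $1-e^{-\Omega(n)}$, all but $\beta d$ indices $j$ satisfy*
$$|(\Gamma z+b)_j|\ge\tfrac12\ \Longrightarrow\ |z_j'-\mathrm{sign}(\Gamma z+b)_j|\le\beta .$$
*The implied constants depend only on $\beta$ and $r$.*

*Proof.* Let $\zeta$ be a small constant and $\omega^2=\zeta/2$. We claim that some $\Xi\in\{\pm1\}^{n\times d}$ has spectral norm at most $\sqrt{2n}$ and satisfies
$$\big\|(\omega n)^{-1}\Xi^{\mathsf T}\tanh(\omega\Xi v)-v\big\|\le\zeta\quad\text{for all }\|v\|\le1.\tag{6}$$

Choose $\Xi$ uniformly at random. The norm bound holds with high probability because $d=o(n)$. For a row $\xi$ and vectors $u,v$ in the unit ball, the variable $(\xi\cdot u)\tanh(\omega\,\xi\cdot v)/\omega$ has mean within $\omega^2$ of $u\cdot v$. It is bounded in absolute value by $|\xi\cdot u||\xi\cdot v|$, so it is subexponential with an absolute constant. By Bernstein's inequality, its average over the rows is within $\zeta/4$ of its mean with probability $1-e^{-\Omega(n)}$. Take a union bound over $u$ and $v$ in a $1/n$-net, which has $e^{O(d\ln n)}$ points. Passing to the net changes the average by at most $2d/n$, so (6) follows.

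Give the first layer the fields $\omega\Xi z/\sqrt d$, and let $Y$ be its state. Put $\hat z=\sqrt d\,(\omega n)^{-1}\Xi^{\mathsf T}Y$. Give every node in block $j$ of the second layer the field $g\,(\Gamma\hat z+b)_j$, where the constant $g$ satisfies $\tanh(g/4)\ge1-\beta/2$. All weights are $O(\sqrt d/n)$.

Apply Hoeffding's inequality in each of the at most $5^d$ directions of a $1/2$-net of the sphere. Together with (6), this shows that with probability $1-e^{-\Omega(n)}$,
$$\|\hat z-z\|\le2\zeta\sqrt d,\qquad\|z'-\tanh(g(\Gamma\hat z+b))\|\le\zeta\sqrt d.$$
The spectral norm of $\Gamma$ is at most $r$. So at most $(8r\zeta)^2d$ coordinates of $\Gamma(\hat z-z)$ exceed $1/4$ in absolute value. Likewise, at most $(2\zeta/\beta)^2d$ coordinates of the second difference exceed $\beta/2$. A small enough $\zeta$ completes the proof. ∎

*Proof of Theorem 4.* We construct a memory and a biased coin, combine them, and then count.

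*The memory.* We use the standard existence of bipartite expanders (Sipser & Spielman, 1996). There are an odd constant $\Delta$ and a constant $\delta>0$ such that, for every large even $d_0$, some system of at most $d_0/2$ parity checks on $d_0$ bits has these properties:

- each check involves a bounded number of bits;
- each bit lies in $\Delta$ checks;
- every set $S$ of at most $2\delta d_0$ bits meets at least $0.95\Delta|S|$ checks.

For such a set $S$, at most $0.1\Delta|S|$ of its incidences are with checks that contain another member of $S$. In particular, the code has minimum distance greater than $2\delta d_0$. It has at least $2^{d_0/2}$ words.

A *refresh* replaces each bit by the majority of the $\Delta$ values that its checks predict from their other bits. Suppose that a set $E$ of at most $\delta d_0$ bits is faulty. Call a bit *exposed* if most of its checks contain another bit that is faulty. If $E'$ is any set of at most $\delta d_0$ exposed bits, then expansion applied to $E\cup E'$ gives $\Delta|E'|/2\le0.1\Delta\cdot2\delta d_0$. Hence at most $0.4\delta d_0$ bits are exposed.

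Implement a refresh as a layered threshold circuit with a separate constant-size formula for each bit, ending in its majority gate. The circuit has constant depth, bounded weights, bounded fan-in and fan-out, and width $d=\Theta(d_0)$. We arrange that on Boolean inputs the argument of every gate has absolute value at least 1. Simulate each level by Lemma 6, and call a bit faulty if its block average differs from the stored codeword by more than $\beta$.

Let $\beta$ be small. Suppose that a bit is not exposed and that its formula contains no exceptional index of Lemma 6. Then most of its predictions are correct to within $\beta$. Whatever the other predictions are, its majority gate has margin at least $1-\Delta\beta$, so the bit is restored. A refresh therefore leaves at most $0.4\delta d_0+O(\beta d)\le\delta d_0$ faults, except with probability $e^{-\Omega(n)}$.

*The coin.* Use $n$ further nodes in each layer. In the first layer of a coin they have a common bias and no parents. In each later layer they have field $\sqrt d\,w$, where $w$ is their average in the preceding layer.

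Choose a constant $C_1$ with $\tanh C_1\ge1-\beta/2$. If $|w|\ge C_1/\sqrt d$, the next average is within $\beta$ of $\mathrm{sign}\,w$, except with probability $e^{-\Omega(n)}$. From any $w$, the next average has absolute value at least $C_1/\sqrt d$ with probability at least $e^{-o(n)}$. This follows from the binomial tail, since $C_1/\sqrt d\to0$. So after $e^{o(n)}$ layers the coin is within $\beta$ of $+1$ or $-1$, except with probability $e^{-\Omega(n)}$.

The probability that the coin ends near $+1$ is continuous in the initial bias, and ranges from $e^{-\Omega(n)}$ to $1-e^{-\Omega(n)}$. We choose the bias to make it exactly $1/k$, where $k=\lfloor2^{d_0/4}\rfloor=e^{o(n)}$.

*The network.* Given codewords $u^0,\dots,u^k$, initialize the memory to $u^0$ and refresh it continually. Meanwhile toss $k$ independent coins, one after another. When coin $j$ ends with average $w$, add $\Delta(1+w)u_i^j$ to the argument of the majority gate for bit $i$, for one refresh only. This adds to the offset $b$ in Lemma 6 and needs weights $O(1/n)$.

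If $w$ is within $\beta$ of $-1$, the margins change by at most $\Delta\beta$ and the stored word is kept. If $w$ is within $\beta$ of $+1$, the stored word is replaced by $u^j$. All weights are $O(\sqrt d/N)$. They are thus at most $N^{-a}$ when $d_0$ is a small enough constant times $N^{2-2a}$.

The depth is $e^{o(n)}$, so with probability $1-o(1)$ no failure occurs. In that case, rounding the output register and decoding to the nearest codeword yields $u^J$. Here $J$ is the last coin to end near $+1$, or $0$ if there is none. We have $\mathbf{Pr}[J=0]\le1/e$ and $\mathbf{Pr}[J=j]\le1/k$ for $j\ge1$.

*Counting.* Choose the codewords independently and uniformly, and fix any hypothesis $Q$. Call a codeword *heavy* if a sample from $Q$ decodes to it with probability at least $1/(100k)$. There are at most $100k$ heavy codewords.

Under $Q$, the non-heavy words among $u^1,\dots,u^k$ have total probability at most $1/100$. If $Q$ has error at most $1/4$, then $u^J$ is one of these words with probability at most $0.27$. Since $\mathbf{Pr}[J\ge1]\ge0.63$, at least $k/3$ of the words $u^1,\dots,u^k$ must then be heavy. Over the choice of codewords, this has probability at most
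$$2^k\big(100k\,2^{-d_0/2}\big)^{k/3}\le2^{-k}.$$

Once its own random bits are fixed, the algorithm has at most $2^{sN}$ possible outputs. Its success probability, averaged over the codewords, is therefore at most $2^{sN-k}$. It follows that $s\ge(k-1)/N=\exp(\Omega(N^{2-2a}))$. ∎

## 7 Consequences and Open Questions

Since Theorem 1 is uniform in the depth, it also applies to limits of networks. Alternating Gibbs sampling in a restricted Boltzmann machine is a layered sigmoid network with tied weights. Theorem 3 therefore holds for the visible distribution of any such machine with $N$ units on each side and weights at most $\tau/N$, however slowly the sampler mixes.

If running time is ignored, $(N/\epsilon)^{O(F^2)}$ samples suffice. To see this, combine Theorem 1 with the minimum distance estimate over a grid of mixtures (Devroye & Lugosi, 2001). For constant $F$, the sample complexity is thus polynomial at every depth.

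Two questions remain. Theorem 4 says nothing about constant $F$, and we do not know whether polynomial time is possible there. Nor do we know whether the hypothesis can be taken to be a small-weight network itself.
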